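# Trajectory Optimization on Manifolds by a Single Convex Program: A Lossless Embedding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding a manifold in Euclidean space allows a trajectory optimization problem to be attacked through a sequence of convex problems, but the resulting guarantees are only local. We show that a richer embedding replaces the sequence by one convex optimal control problem, whose solutions are exactly the convex combinations of the embedded *globally* optimal trajectories. The embedding is polynomial and finite-dimensional. The same embedding serves all endpoints, horizons and cost parameters in a compact family, including cut and conjugate points. For fully actuated analytic systems of any order, the only requirement on the optimal trajectories is that each instance has finitely many, and we prove that this is generic. Underactuated systems without singular minimizers are treated by embedding the cotangent bundle. We also show that finiteness cannot be dropped, and that the embedding dimension cannot be bounded in terms of the dimension of the manifold.

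## I. Introduction

Robotic systems evolve on manifolds such as tori and rotation groups, and their trajectory optimization problems are nonconvex. Bonalli, Bylard, Cauligi, Lew and Pavone [1] proposed to embed the manifold in $\mathbb R^N$, discard the equations that define it, and apply sequential convex programming (SCP) in the ambient space. Their guarantees concern Pontryagin extremals, and later SCP methods [2], [3] are local as well. In [1] the embedding only provides a space in which to linearize. We ask whether it can remove the nonconvexity itself.

The round sphere $S^n\subset\mathbb R^{n+1}$ shows that this can happen. On the open unit ball, the function
$$\tfrac12\,w^\top(I-yy^\top)^{-1}w$$
is jointly convex in $(y,w)$. It is also the kinetic energy of the hemisphere of $S^{n+1}$ lying over the ball. Shortest paths in that hemisphere between non-antipodal boundary points stay on the boundary. Thus one convex Lagrangian produces the minimizing geodesics of $S^n$, without the constraint $|y|=1$. We prove that this phenomenon needs no symmetry.

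Exact convex formulations have so far been of two kinds. Lossless convexification [4] keeps a finite-dimensional state, but addresses nonconvex input constraints for linear or specially structured dynamics. Occupation measures [5] handle general dynamics, but need an infinite-dimensional state. Their truncations converge asymptotically [6], with rates given in [7], [8].

After time discretization, moment relaxations are often observed to be tight [9], [10]. Tightness criteria exist for individual polynomial programs [11], [12] and for a point robot among spherical obstacles [13]. We know of no earlier result giving a finite-dimensional convex model that is exact, in continuous time and for all boundary data at once, for a general class of nonlinear systems.

The difficulty is uniformity. As the endpoints move, minimizers split and merge at conjugate points. There, second-order sufficient conditions fail, and the natural optimality certificates blow up at both ends of the time interval. We overcome this with a rescaling that removes the blow-up and a Łojasiewicz inequality with a bounded number of centers.

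*Statement of Contributions:* First, we prove a lossless embedding theorem for fully actuated analytic systems with finitely many minimizers per instance. Second, we show that almost every perturbation of the cost gives this finiteness for all instances simultaneously. A convex counterpart of Nash's embedding theorem follows for a dense set of Riemannian metrics. Third, we treat underactuated systems and goal regions by convexifying the shooting problem. Fourth, we prove lower bounds that hold for arbitrary embeddings.

Several ingredients come from earlier work. Our convex problem is the relaxation of [5], [6], truncated in the state variable only. Verification by subsolutions is classical [14]. Subsolutions that are strict away from the minimizers come from weak KAM theory [15], [16]. The genericity proof adapts an idea of Bernard and Contreras [17]. Imposing optimality conditions before relaxing has a static precedent in [18].

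The results have limits. The degree of the embedding is not explicit. The convex Lagrangian is an exact convex envelope, for which we claim neither a semidefinite representation nor a complexity bound. Active control bounds and the intermediate waypoint constraints of [1] are not covered.

*Structure of the Paper:* Section II defines the original and convex problems. Section III states the main guarantees. Section IV treats underactuated systems, and Section V proves the lower bounds. The longer proofs are in the Appendix.

*Notation:* "Analytic" means real analytic, "subanalytic" means globally subanalytic, and "optimal" means globally optimal. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation and Convex Embeddings

### A. Trajectory Optimization on Manifolds

Let $Q$ be a connected analytic submanifold of $\mathbb R^\nu$ that is closed as a subset. Give it a complete analytic Riemannian metric, with covariant derivative $\nabla_t$ along curves. For an integer $r\ge1$, consider
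$$\nabla_t^{\,r-1}\dot q=b(t,q)+u,\qquad u\in T_qQ. \tag{1}$$
The state is $x=(v_0,\dots,v_{r-1})$, where $v_0=q$ and $v_j=\nabla_t^{\,j-1}\dot q$. It ranges over a closed analytic submanifold $M\subset\mathbb R^m$, $m=r\nu$. We write (1) as $\dot x=f(t,x,u)$.

Problem **(OCP)**$_\theta$ is to minimize
$$\int_0^T\ell(t,x,u)\,dt,\qquad \ell=\tfrac12\|u\|_{R(q)}^2+g(t,q), \tag{2}$$
over square-integrable controls, subject to (1), $x(0)=\bar x_0$ and $x(T)=\bar x_f$. As in [1], obstacles enter through the penalty $g$. We denote the optimal value by $V(\theta)$.

The data $\bar x_0,\bar x_f,T>0,b,g,R$ may all depend on a parameter $\theta$. It ranges over a compact subanalytic subset $\Theta$ of an analytic manifold. The main case is $\theta=(\bar x_0,\bar x_f,T)$. We assume:

- $(A_1)$ The data are analytic in $(\theta,t,q)$, for $\theta$ near $\Theta$ and $t\in\mathbb R$. The drift $b$ is bounded, $g$ is bounded below, and $R$ dominates a positive multiple of the metric. These bounds are uniform in $q$ and locally uniform in $(\theta,t)$.
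- $(A_2)$ For every $\theta\in\Theta$, **(OCP)**$_\theta$ has finitely many optimal trajectories.

With analytic penalties and no control bounds, both examples of [1] have the form (1)–(2). The manipulator has $Q=\mathbb T^7$ and $r=1$. The spacecraft has $Q=\mathbb R^3\times S^3$ with its kinetic energy metric, and $r=2$. Minimum-snap planning corresponds to $r=4$.

### B. Embedding and Convexifying the Problem

Fix a compact set $K\subset M$ containing every optimal trajectory for every $\theta\in\Theta$. Such a set exists by Lemma 8. For $d\ge2$, define the embedding
$$e:M\to\mathbb R^N,\qquad e(x)=(x^\alpha)_{1\le|\alpha|\le d}.$$
For a polynomial $\psi$ of degree at most $d$, let $\langle\psi,y\rangle$ be the affine function of $y$ obtained by substituting $y_\alpha$ for $x^\alpha$. Set
$$\hat L(t,y,w)=\inf\Big\{\int\ell\,d\mu\ :\ \int e\,d\mu=y,\ \int de\cdot f\,d\mu=w\Big\}, \tag{3}$$
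where $\mu$ ranges over finitely supported probability measures on pairs $(x,u)$ with $x\in K$, and $\inf\emptyset=+\infty$.

The Convex Optimal Control Problem **(COCP)**$_\theta$ is
$$\min\int_0^T\hat L(t,y,\dot y)\,dt,\qquad y(0)=e(\bar x_0),\quad y(T)=e(\bar x_f), \tag{4}$$
over absolutely continuous curves in $\mathbb R^N$. The function $\hat L$ is built pointwise from $f$ and $\ell$. It uses no knowledge of value functions or optimal controls.

**Lemma 1 (Extension Lemma).** *The infimum in (3) is attained when finite. The function $\hat L$ is lower semicontinuous, is convex in $(y,w)$, and satisfies*
$$\hat L\big(t,e(x),de(x)f(t,x,u)\big)=\ell(t,x,u)\qquad(x\in K).$$

*Proof.* Convexity is immediate. By Carathéodory's theorem, $2N+2$ atoms suffice in (3). Consider a sequence of such measures with bounded cost and convergent weights. Atoms whose weights have positive limits have bounded controls. An atom of weight $\lambda\to0$ contributes $O(\sqrt\lambda)$ to the constraints and at least $-C\lambda$ to the cost. Passing to a subsequence gives attainment and lower semicontinuity.

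If $y=e(x)$, testing with $|\cdot-x|^2$ shows that $\mu$ is concentrated over $x$. Its mean control is then $u$, and Jensen's inequality gives the identity. ∎

Let $y$ have finite cost. Then $y(t)\in\operatorname{conv}e(K)$ for all $t$. For almost every $t$, choose $\mu_t$ attaining $\hat L(t,y(t),\dot y(t))$. If $\psi(t,\cdot)$ has degree at most $d$ and $C^1$ coefficients, then
$$\frac d{dt}\langle\psi(t),y(t)\rangle=\int(\partial_t\psi+d\psi\cdot f)\,d\mu_t\quad\text{a.e.} \tag{5}$$
We use $\mu_t$ only pointwise, so no measurable selection is needed.

We call $e$ **lossless** at $\theta$ if **(COCP)**$_\theta$ has value $V(\theta)$ and its minimizers are exactly the curves
$$y(t)=\sum_i\lambda_i\,e(x_i(t)),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=1, \tag{6}$$
where the weights are constant and the $x_i$ are the optimal trajectories of **(OCP)**$_\theta$.

## III. Algorithm Overview and Theoretical Guarantees

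### A. Trajectory Optimization by One Convex Problem

**Algorithm 1 (Lossless embedding).**

1. Choose $d$ once for the whole family, and form $e$ and $\hat L$.
2. Given $\theta$, solve **(COCP)**$_\theta$.
3. Return the degree-one coordinates of an extreme point of the solution set.

### B. Global Optimality for All Boundary Data

**Theorem 2 (Lossless Embedding Theorem).** *Under $(A_1)$ and $(A_2)$, there is an integer $d_0$ such that, for every $d\ge d_0$, the embedding $e$ is lossless at every $\theta\in\Theta$.*

The proof occupies Appendices A–D. For $d\ge d_0$, Algorithm 1 returns a globally optimal trajectory without an initial guess. When that trajectory is unique, the convex problem has a unique solution, which lies on $e(M)$ although this was never imposed.

The theorem assumes no second-order condition. Minimizers may be degenerate, and their number may change with $\theta$.

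### C. Genericity and Riemannian Manifolds

Let $\psi_1,\psi_2,\dots$ enumerate the functions $t^aq^\alpha e^{-|q|^2}$. Choose $\varepsilon_j>0$ so that $\sum\varepsilon_j|\psi_j|$ converges uniformly on compact subsets of $\mathbb C^{1+\nu}$ and on each set $[-\tau,\tau]\times\mathbb R^\nu$. The $\varepsilon_j$ may be as small as desired.

**Theorem 3 (Genericity).** *Assume $(A_1)$. Replace $g$ by $g+\sum c_j\psi_j$, where the $c_j$ are independent and uniform on $[-\varepsilon_j,\varepsilon_j]$. Almost surely, every problem **(OCP)**$_\theta$, $\theta\in\Theta$, has at most $1+\dim\Theta$ optimal trajectories. In particular, almost surely one embedding is lossless on all of $\Theta$.*

For geodesics, the perturbation can be taken conformal and independent of time.

**Corollary 1 (Convex Embedding of Riemannian Manifolds).** *On a compact connected manifold $Q$ without boundary, the following holds for a $C^\infty$-dense set of metrics. There are an embedding $e:Q\to\mathbb R^N$ and a lower semicontinuous convex function $\hat L:\mathbb R^{2N}\to[0,\infty]$ such that:*

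1. *$\hat L(e(q),de(q)v)=\frac12|v|^2$ for every tangent vector $v$.*
2. *Between any two points of $e(Q)$, the minimizers of $\int_0^1\hat L(y,\dot y)\,dt$ are exactly the convex combinations of the embedded minimizing geodesics.*

*The set includes every analytic metric for which any two points are joined by finitely many minimizing geodesics.*

Both statements are proved in Appendix E.

## IV. Underactuated Systems via Convexified Shooting

In [1], embedded adjoint vectors initialize a shooting method. Embedding state and adjoint together allows the shooting problem itself to be convexified.

In this section, $M\subset\mathbb R^m$ is any closed analytic submanifold. We minimize $\int_0^1\ell(t,x,u)\,dt$ subject to
$$\dot x=f(t,x,u),\qquad x(0)=\bar x_0,\qquad G(x(1))=0.$$
The goal map $G$ is a submersion at its zeros. Each admissible control is measurable and takes values in some compact subset of a fixed open set $\mathcal U$. All data are analytic, jointly with $\theta$ near $\Theta$. Other horizons are included by rescaling time. We assume:

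- $(B_1)$ For $z=(x,p)\in T^*M$, the function $p\cdot f-\ell$ has a unique maximizer $u(t,z)\in\mathcal U$, analytic in $(\theta,t,z)$.
- $(B_2)$ For each $\theta\in\Theta$, the set of optimal controls is finite and nonempty. At each of them, the map $u\mapsto x(1)$ is a submersion.

By the maximum principle [19], each optimal control then has a unique normal extremal lift $z(\cdot)$. We also assume:

- $(B_3)$ The pairs $(\theta,z(0))$ given by these lifts form a compact set.

Condition $(B_1)$ holds for the control-affine dynamics and quadratic costs of [1] when the controls are unconstrained.

Identify $T^*M$ with $TM\subset\mathbb R^{2m}$. Let $K\subset T^*M$ be compact and contain all optimal lifts. Let $e$ consist of the monomials in $z$ of degrees $1,\dots,d$. Define $\hat L$ by (3), using measures on $K$, the Hamiltonian vector field $\vec H$ in place of $f$, and the cost $\ell(t,x,u(t,z))$. Replace the boundary conditions in (4) by
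$$y(0)\in\operatorname{conv}e(K\cap\{x=\bar x_0\}),\qquad y(1)\in\operatorname{conv}e(K\cap\{G(x)=0\}).$$

**Theorem 4 (Convexified Shooting).** *Under $(B_1)$–$(B_3)$, there is $d_0$ such that, for all $d\ge d_0$ and all $\theta\in\Theta$, this convex problem has value $V(\theta)$. Its minimizers are exactly the constant convex combinations of the embedded optimal lifts.*

The proof is in Appendix F.

## V. Sharpness and Discussion

The theorems of Whitney and Nash need no finiteness hypothesis, and they bound $N$ in terms of $\dim Q$. Neither feature survives here, even for nonpolynomial embeddings.

Take $Q=S^2$, $r=1$, endpoints $(0,0,\pm1)$, the parameter $T\in[2,4]$, and
$$\ell=\tfrac12R(q)|\dot q|^2+\frac d{dt}e^{tq_1}.$$
Completing the square puts this problem in the form (1)–(2).

**Proposition 5.** *Let $e:S^2\to\mathbb R^N$ be any $C^1$ map. Let $\hat L$ be any Borel Lagrangian, convex in $(y,w)$, with $\hat L(t,e(q),de(q)v)\le\ell(t,q,v)$. Suppose that (4) has value $V$ for every $T\in[2,4]$.*

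1. *If $R=1+\prod_{j=1}^k(q_2-jq_1)^2$, for which $(A_1)$ and $(A_2)$ hold, then $N\ge2k-1$.*
2. *If $R=1$, no such pair $(e,\hat L)$ exists.*

*Proof.* The optimal trajectories are the constant-speed meridians along which $R=1$. In the first case there are $2k$ of them, and their midpoints have distinct first coordinates. In the second case we may select arbitrarily many with this property.

Denote the midpoints by $a_i$ and their first coordinates by $s_i$. The cost of the first half of the $i$th meridian is $e^{Ts_i/2}$ plus a term independent of $i$.

Suppose that $\sum c_i(1,e(a_i))=0$ with $c\ne0$. Scale $c$ so that its positive and negative parts $c^\pm$ are probability vectors. Follow the combination (6) with weights $c^+$ until time $T/2$, and with weights $c^-$ afterwards. This curve is continuous, and by convexity it costs at most
$$V+\sum_i c_ie^{Ts_i/2}.$$
Exchanging $c^+$ and $c^-$ shows that the sum vanishes for every $T\in[2,4]$. Distinct exponentials are linearly independent, so $c=0$, a contradiction. Hence the points $e(a_i)$ are affinely independent, which proves both claims. ∎

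Thus $(A_2)$ cannot be removed from Theorem 2. It is not necessary in every individual problem, as the round sphere in Section I shows.

## VI. Conclusions

For generic fully actuated analytic systems, a polynomial embedding turns an entire compact family of trajectory optimization problems into convex problems with the same global solutions, up to convex combination. The same holds on the cotangent bundle for the underactuated systems of Section IV.

Three questions remain. The first is to bound $d_0$ for concrete systems such as the rigid body. The second is to determine when the envelope (3) can be replaced by a semidefinite relaxation, uniformly across conjugate points. The third is to handle active control bounds.

## Appendix

### A. Two Uniform Lemmas

We use the following facts from [20], [21].

- Sets defined by first-order formulas from subanalytic sets are subanalytic.
- The fibers of a subanalytic family have a uniformly bounded number of connected components.
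- The dimension of a family is at most that of its base plus the largest fiber dimension.
- The domain of a subanalytic function splits into finitely many $C^1$ cells on which the function is $C^1$.
- (Łojasiewicz) Let $f_1,f_2$ be continuous subanalytic functions on a compact set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|^\beta\le C|f_1|$ for some integer $\beta\ge1$.

The distance to the zeros of a function is not uniformly controlled in a family, because zeros can disappear. Adding boundedly many other points repairs this.

**Lemma 6.** *Let $\Theta',X$ be compact and subanalytic. Let $F\ge0$ be continuous and subanalytic on $\Theta'\times X$, and suppose each $F_\theta$ has finitely many zeros. Then there are $k_1,\beta,C$ and sets $\mathcal N_\theta\subset X$ of at most $k_1$ points such that, for all $\theta$ and $x$, some $a\in\mathcal N_\theta$ satisfies*
$$F_\theta(a)\le F_\theta(x),\qquad|x-a|^\beta\le CF_\theta(x).$$

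*Proof.* Let $k_0\ge1$ bound the number of zeros of every $F_\theta$. Łojasiewicz's inequality on $\Theta'\times X^{k_0+1}$ gives
$$\min_{i\ne j}|x_i-x_j|^\beta\le C\max_iF_\theta(x_i).$$
Let $X_x$ be the component of $\{F_\theta\le F_\theta(x)\}$ containing $x$, and let $\varrho=\max_{X_x}|\cdot-x|$. By connectedness, $X_x$ contains points at distances $j\varrho/k_0$ from $x$, for $j=0,\dots,k_0$. Hence $\varrho^\beta\le CF_\theta(x)$.

The sets of local minimizers of $F_\theta$ on $X$ form a subanalytic family. Choose one point from each component to form $\mathcal N_\theta$. A continuous function on $X$ has only countably many local minimum values, so $F_\theta$ is constant on each of these components.

The set $X_x$ is compact and relatively open in its sublevel set. A minimizer of $F_\theta$ on $X_x$ is therefore a local minimizer on $X$. Its whole component of local minimizers lies in $X_x$. Thus $X_x$ meets $\mathcal N_\theta$. ∎

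**Lemma 7.** *Let $I\subset\mathbb R^m$ be a closed cube and $\mathcal B$ a bounded subset of $C^\infty([0,1]\times I)$. Given $k$, $C_0$ and $\varepsilon>0$, there is $d$ with the following property. For any $\Phi\in\mathcal B$ and any $C^1$ curves $z_1,\dots,z_k$ in $I$ of speed at most $C_0$, there is $\Psi(t,z)$, polynomial of degree at most $d$ in $z$ with $C^1$ coefficients, such that*
$$|\Psi-\Phi|+|\partial_t(\Psi-\Phi)|+|d_z(\Psi-\Phi)|\le\varepsilon W,\qquad W(t,z):=\prod_{i=1}^k|z-z_i(t)|^2.$$
*The curves may coincide or collide.*

*Proof.* Put $n_0=k(2k+1)$. By the Arzelà–Ascoli and Weierstrass theorems, we can write $\Phi=\Phi_0+\Xi$, where $\|\Xi\|_{C^{mn_0+1}}\le\varepsilon'$ and $\Phi_0$ is a polynomial whose degree is bounded in terms of $\mathcal B$ and $\varepsilon'$.

Let $\Pi_j$ denote Hermite interpolation in the coordinate $z^j$ at the roots, counted with multiplicity, of
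$$\omega_j=\prod_i\big(z^j-z_i^j(t)\big)^{2k+1}.$$
Newton's formula gives
$$\Xi-\Pi_1\cdots\Pi_m\Xi=\sum_j(1-\Pi_j)\Pi_1\cdots\Pi_{j-1}\Xi=\sum_j\omega_j\Xi_j.$$
Here each $\Xi_j$ is a sum of divided differences of $\Xi$, of total order at most $mn_0$, multiplied by Newton basis polynomials. By the Hermite–Genocchi formula, divided differences are integrals of derivatives over fixed simplices. Hence $\|\Xi_j\|_{C^1}\le C\varepsilon'$, regardless of how close the roots are.

Let $\Delta=\min_i|z-z_i(t)|$. The function $\omega_j$ and its first derivatives are bounded by $C\Delta^{2k}\le CW$. Take $\Psi=\Phi_0+\Pi_1\cdots\Pi_m\Xi$ with $\varepsilon'$ small. ∎

### B. Rescaling the Value Function

We return to the setting of Section II. Put
$$\kappa=2r-1,\qquad D_sx=(v_0,sv_1,\dots,s^{r-1}v_{r-1}).$$

We make three reductions. First, replacing $x(t)$ by $D_{T/2}x(Tt/2)$ gives a problem of the same form with $T=2$. This multiplies costs by $(T/2)^\kappa$ and acts linearly and invertibly on $y$. Second, adding a constant makes $g\ge1$ for all relevant times. Third, we may enlarge $K$: doing so can only decrease $\hat L$, while the curves (6) always cost at most $V$. In particular, one compact set still serves all $\theta$ after rescaling.

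Let $A(t,x)$ be the least cost from $(0,\bar x_0)$ to $(t,x)$. Let $B(x)$ be the least cost from $(1,x)$ to $(2,\bar x_f)$. The function
$$F(x)=A(1,x)+B(x)-V\ge0$$
vanishes exactly at the midpoints of optimal trajectories. We display the subscript $\theta$ only when needed.

The function $A$ is singular at $t=0$. To remove the singularity, define
$$S(t,z)=\min\int_0^1\Big(\tfrac12\|\tilde u\|_R^2+t^{2r}g(ts,q)\Big)ds,\qquad\nabla_s^{\,r-1}q'=t^rb(ts,q)+\tilde u, \tag{7}$$
with initial state $D_t\bar x_0$ and final state $z$. This problem depends analytically on $t$, including at $t=0$. For $t>0$,
$$A(t,x)=t^{-\kappa}S(t,D_tx).$$

**Lemma 8.** *Assume $(A_1)$.*

1. *Problems (2) and (7) have minimizers, which solve the Euler–Lagrange equation. Their values are locally Lipschitz in all parameters. Over a compact set of parameters, the minimizers form a $C^\infty$-compact set.*
2. *Let $x$ be optimal at $\theta_*$, and let $t\in[0,1]$. Near $(\theta_*,t,D_tx(t))$, the minimizer in (7) is unique, and both it and $S$ depend analytically on $(\theta,t,z)$.*

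*Proof.* These are the classical arguments. Every smooth curve with the prescribed boundary jets is admissible. A cost bound controls $u$ in $L^2$, then $v_{r-1},\dots,v_1$ uniformly, and by completeness confines $q$ to a compact set. The direct method gives existence.

In charts, the integrand is a quadratic polynomial in $q^{(r)}$ with positive definite leading part. Minimizers therefore solve an analytic equation of order $2r$. A change of size $\delta$ in the boundary data can be absorbed by changing $q$ by $O(\delta)$ in $C^r$ near the endpoints. This gives the Lipschitz bound. The first variation formula then bounds the initial costates, and compactness follows.

For part 2, let $t>0$. Any minimizer from $x(0)$ to $x(t)$, followed by $x|_{[t,2]}$, is optimal. It solves the Euler–Lagrange equation and agrees with $x$ on $[t,2]$, so it equals $x$.

Likewise, take a Jacobi field whose derivatives of order less than $r$ vanish at $0$ and $t$, and extend it by zero. It is a null vector of the nonnegative second variation on $[0,2]$. It therefore solves the Jacobi equation on $[0,2]$, and so vanishes.

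At $t=0$, the unique minimizer in (7) is constant. Its Jacobi equation is $\delta q^{(2r)}=0$, which has no conjugate points. In both cases, the inverse function theorem and the compactness in part 1 finish the proof. ∎

Let $H(t,x,p)=\max_u(p\cdot f-\ell)$. Let $\tilde f$ be $f$ with $b$ replaced by $t^rb$, and put $E(z)=\frac d{ds}\big|_{s=1}D_sz$. Define
$$h(t,z,p)=p\cdot E(z)+\max_{\tilde u}\big(p\cdot\tilde f-\tfrac12\|\tilde u\|_R^2\big)-t^{2r}g,$$
$$\mathcal G\Phi=t\,\partial_t\Phi-\kappa\Phi+h(t,z,d_z\Phi).$$
The function $h$ is analytic, including at $t=0$. It is convex and quadratic in $p$, and $h(t,z,0)\le0$. Since $tD_tf(t,x,u)=\tilde f(t,D_tx,t^ru)$, the function $P(t,x)=t^{-\kappa}\Phi(t,D_tx)$ satisfies
$$\partial_tP+H(t,x,dP)=t^{-2r}(\mathcal G\Phi)(t,D_tx). \tag{8}$$

By dynamic programming, $\mathcal GS=0$ almost everywhere in $t>0$. Where $S$ is smooth, the rescaled minimizing arcs $z(t)=D_tx(t)$ from $\bar x_0$ solve
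$$t\dot z=Y(t,z):=\partial_ph(t,z,d_zS). \tag{9}$$

### C. Polynomial Certificates of Bounded Degree

**Proposition 9.** *Assume $(A_1)$ and $(A_2)$, and fix $\theta_*\in\Theta$. There are $k$ and $d\ge2k$ such that the following holds for every $\theta\in\Theta$ near $\theta_*$.*

*There are minimizing arcs $(x_i,u_i)$, $i=1,\dots,k$, on $[0,1]$, starting at $\bar x_0$. Any two of them coincide or have different states at every $t>0$. There is also $P(t,x)$, polynomial of degree at most $d$ in $x$ with $C^1$ coefficients on $(0,1]$, such that for $x\in K$:*

- *(a) $\ell-\partial_tP-dP\cdot f\ge0$, with equality only if $(x,u)=(x_i(t),u_i(t))$ for some $i$;*
- *(b) $P(1,x)\ge A(1,x)-F(x)/3$;*
- *(c) $P(t,x)\le C\big(t+t^{-\kappa}|D_t(x-x_1(t))|^2\big)$.*

*Proof.* A star denotes evaluation at $\theta_*$. Let $\Gamma\subset[0,1]\times M$ be the union of the graphs of $t\mapsto D_tx(t)$, over the optimal trajectories at $\theta_*$. They all start at $(0,o)$, where $o=D_0\bar x_0(\theta_*)$.

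**Step 1: choosing the arcs.** Let $X$ be a union of small closed balls in $M$ around the zeros of $F_*$. By Lemma 8 and time reversal, $A_\theta(1,\cdot)+B_\theta$ is jointly analytic near $\{\theta_*\}\times X$. For $\theta$ near $\theta_*$, we have $F_\theta\ge c$ on $K\setminus X$, so $V(\theta)=\min_X(A_\theta(1,\cdot)+B_\theta)$. Thus $F$ is subanalytic on $\Theta'\times X$, for a small compact subanalytic neighborhood $\Theta'$ of $\theta_*$ in $\Theta$, and Lemma 6 applies.

Put $\epsilon(\theta)=\max_X|F_\theta-F_*|$. Retain the points of $\mathcal N_\theta$ where $F_\theta\le\epsilon(\theta)$, and add the zeros of $F_*$. Call the resulting set $\mathcal N'_\theta$. We claim that
$$\operatorname{dist}(x,\mathcal N'_\theta)^\beta\le CF_\theta(x)\qquad(x\in X).$$
If $F_\theta(x)\le\epsilon(\theta)$, the point supplied by Lemma 6 was retained. Otherwise $F_*(x)\le2F_\theta(x)$, and Łojasiewicz's inequality for $F_*$ gives the claim, after increasing $\beta$.

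On $\mathcal N'_\theta$ we have $F_*\le2\epsilon(\theta)$, so these points approach the zeros of $F_*$ as $\theta\to\theta_*$. Group them by nearest zero, pad each group to a fixed size with copies of that zero, and repeat the whole list enough times. This gives a fixed $k>4r$ and points $a_i(\theta)$, with $a_i(\theta)\to a_i(\theta_*)$ as $\theta\to\theta_*$, such that
$$\prod_{i=1}^k|x-a_i(\theta)|^2\le CF_\theta(x)\qquad(x\in K). \tag{10}$$

Let $x_i$ be the unique minimizing arc from $\bar x_0$ to $a_i$ on $[0,1]$. Put $z_i(t)=D_tx_i(t)$, and define $W_\theta$ as in Lemma 7. By Lemma 8, the $z_i$ converge in $C^\infty$ as $\theta\to\theta_*$, and the limit graphs make up $\Gamma$. They solve (9), so distinct arcs do not meet at positive times.

**Step 2: a strict subsolution near $\Gamma$.** At $t=0$, problem (7) starts at rest and has no drift or potential. It is therefore invariant under rescaling of time. Its minimizers $x(s)$ with endpoints near $o$ give solutions $z(s)=D_sx(s)$ of $sz'=Y_*(0,z)$.

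Differentiating with respect to the endpoint at $o$ gives the Jacobi fields $\delta q=\sum_{j=r}^{2r-1}c_js^j$. The $j$th term contributes to $\delta z$ a constant vector times $s^j$. Hence $Y_*(0,o)=0$, and the linearization of $Y_*(0,\cdot)$ on $T_oM$ is diagonalizable with eigenvalues $r,\dots,2r-1$.

Choose an inner product $(\cdot,\cdot)$ on $\mathbb R^m$, with norm $\|\cdot\|$, that makes the eigenspaces orthogonal. Let $O$ be a small, relatively compact, open neighborhood of $\Gamma$ in $[0,1]\times M$. For $\theta$ near $\theta_*$, the function $S_\theta$ is analytic near $\bar O$, and for some $\Lambda$,
$$\big(z-z',\,Y_\theta(t,z)-Y_\theta(t,z')\big)\ge(\tfrac12-\Lambda t)\|z-z'\|^2 \tag{11}$$
whenever $(t,z),(t,z')\in\bar O$. For small $t$, both points are near $o$, and (11) follows from the linearization. For the remaining $t$, it follows from the Lipschitz bound on $Y_\theta$.

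Put
$$\rho_\theta=e^{2k\Lambda t}\prod_i\|z-z_i(t)\|^2,$$
which is comparable to $W_\theta$. By (9) and (11), $t\,\partial_t\rho+d\rho\cdot Y\ge k\rho$ on $\bar O$. Also $|d\rho|^2\le C\rho$. Since $h$ is quadratic in $p$, the function $U_\theta=S_\theta-\eta\rho_\theta$ satisfies
$$\mathcal GU_\theta\le-\eta(k-\kappa)\rho_\theta+C\eta^2\rho_\theta\le-\eta\rho_\theta\quad\text{on }\bar O \tag{12}$$
for small $\eta>0$. By (10), we can fix $\eta$, independently of $\theta$, so that also $\eta\rho_\theta(1,\cdot)\le F_\theta/5$ on $K$.

**Step 3: global extension at $\theta_*$.** Take a compact set $\tilde K\subset M$ with $\bar O\subset[0,1]\times\tilde K$ and $D_tK\subset\tilde K$ for all $t\in[0,1]$. Put $\Omega=[0,1]\times\tilde K$.

Let $S^\delta=S_*-\delta S_*^2$, with $\delta$ so small that $2\delta S_*\le1$ near $\Omega$. Convexity of $h$ and $h(t,z,0)\le0$ give
$$\mathcal GS^\delta\le(1-2\delta S_*)\,\kappa S_*-\kappa S^\delta=-\kappa\delta S_*^2\quad\text{a.e.} \tag{13}$$

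On $\Omega$, the function $S_*$ vanishes only at $(0,o)$. Near that point we have $S_*\ge t^{2r}$, because $g\ge1$. We also have $S_*\ge c|z-o|^2-Ct$, because $S_*$ is Lipschitz and a small control moves a state at rest by at most a constant times its $L^2$ norm. Together these give
$$S_*\ge c(t+|z-o|)^{4r}.$$
On the other hand, $\rho_*\le C(t+|z-o|)^{2k}$ with $k>4r$. Hence $\rho_*=o(S_*^2)$ at $(0,o)$.

Now consider $U_*-S^\delta=\delta S_*^2-\eta\rho_*$. Fix $\delta$ so small that:

- this difference is negative on the relative boundary $\partial O$;
- $\delta S_*(1,x)^2<F_*(x)/5$ whenever $x\in K$ and $(1,x)\notin O$.

The difference is positive on $\Gamma\setminus\{(0,o)\}$ and on a punctured neighborhood of $(0,o)$. So there is an open set $O_1\supset\Gamma$, with $\bar O_1\subset O$, such that it is positive on $\partial O_1$.

Mollify $S^\delta$ in charts, using kernels that sample only later times, and patch with a fixed partition of unity. The function $S^\delta$ is locally Lipschitz, and $\mathcal G$ is continuous and convex in the 1-jet. By Jensen's inequality and (13), for any $\varepsilon>0$ we obtain a smooth $S'$ with
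$$|S'-S^\delta|\le\varepsilon,\qquad\mathcal GS'\le-\kappa\delta S_*^2+\varepsilon\qquad\text{on }\Omega.$$

Let $\max_\varepsilon$ be a smooth regularized maximum. It dominates the maximum, equals it when the arguments differ by at least $\varepsilon$, and has nonnegative partial derivatives summing to one. Define
$$\Phi_*=\begin{cases}U_*&\text{on }O_1,\\ \max_\varepsilon(U_*,S')&\text{on }\bar O\setminus O_1,\\ S'&\text{elsewhere.}\end{cases}$$
For small $\varepsilon$ this function is smooth, by the strict inequalities on $\partial O_1$ and $\partial O$.

On $\bar O\setminus O_1$, the space-time differential of $\Phi_*$ is a convex combination of those of $U_*$ and $S'$. Its value is at least the same combination of their values. Since $\kappa>0$, it follows that $\mathcal G\Phi_*\le\max(\mathcal GU_*,\mathcal GS')$ there. Moreover, $\Phi_*\ge U_*$ on $\bar O$. For small $\varepsilon$ we conclude that
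$$\mathcal G\Phi_*<0\ \text{ on }\Omega\setminus\Gamma,\qquad\Phi_*(1,\cdot)>S_*(1,\cdot)-F_*/4\ \text{ on }K\cap\{F_*>0\}. \tag{14}$$

**Step 4: nearby parameters.** Take a smooth cutoff $\chi$, supported in $O_1$ and equal to one on an open set $O_2\supset\Gamma$. Put
$$\Phi_\theta=\Phi_*+\chi\,(U_\theta-U_*).$$
Then $\Phi_\theta\to\Phi_*$ in $C^\infty$ as $\theta\to\theta_*$, and the $\Phi_\theta$ form a bounded family in $C^\infty$.

On $O_2$ we have $\Phi_\theta=U_\theta$, so Step 2 applies. On the compact set $\Omega\setminus O_2$, the strict inequalities (14) persist. Hence, for $\theta$ near $\theta_*$, the graphs of the $z_i$ lie in $O_2$ and
$$\mathcal G\Phi_\theta\le-cW_\theta\ \text{ on }\Omega,\qquad\Phi_\theta(1,\cdot)\ge A_\theta(1,\cdot)-F_\theta/4\ \text{ on }K, \tag{15}$$
with $c$ independent of $\theta$.

**Step 5: passing to polynomials.** Using a fixed tubular neighborhood and cutoff, extend the $\Phi_\theta$ from a neighborhood of $\tilde K$ in $M$ to a bounded family on a cube. Apply Lemma 7 with a small tolerance, independent of $\theta$. By (10) and (15), we obtain $\Psi$ of uniformly bounded degree with
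$$\mathcal G\Psi\le-\tfrac c2W\ \text{ on }\Omega,\qquad\Psi(1,\cdot)\ge A(1,\cdot)-F/3\ \text{ on }K.$$
Set $P(t,x)=t^{-\kappa}\Psi(t,D_tx)$. Then (b) holds.

Let $u_P$ be the control attaining $H(t,x,dP)$. By (8),
$$\ell-\partial_tP-dP\cdot f\ge\tfrac c2\,t^{-2r}W(t,D_tx)+\tfrac12\|u-u_P\|_R^2.$$
The right side vanishes only if $x=x_i(t)$ for some $i$ and $u=u_P$. At such a point $dP=dA$ on $T_xM$, so $u_P=u_i(t)$. This proves (a).

Finally, near $(0,z_1(0))$ we have $\Psi\le S+C|z-z_1(t)|^2$. There $S$ is smooth and nonnegative, so $|d_zS|^2\le CS$. Also $S(t,z_1(t))=t^\kappa A(t,x_1(t))=O(t^{2r})$. Taylor's formula gives
$$\Psi\le C\big(t^{2r}+|z-z_1(t)|^2\big).$$
On the rest of $\Omega$, this bound holds by compactness. Multiplying by $t^{-\kappa}$ proves (c). ∎

### D. Proof of Theorem 2

Cover $\Theta$ by finitely many neighborhoods from Proposition 9. Do the same for the problem obtained by the reversal $t\mapsto2-t$, $v_j\mapsto(-1)^jv_j$, which has the same form. Let $d_0$ be the largest degree that occurs, and let $d\ge d_0$. Fix $\theta$ and a curve $y$ that is feasible for (4) and has finite cost.

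**The singular boundary term.** For $0<s\le1$, put $\psi(t,x)=|D_s(x-x_1(t))|^2$. For $j<r-1$, the $j$th block of $f$ is $v_{j+1}$ plus a smooth function of $(v_0,\dots,v_j)$. The last block is $O(1+|u|)=O(\sqrt\ell)$ on $K$. Young's inequality therefore gives
$$\partial_t\psi+d\psi\cdot f\le\frac Cs\,\psi+Cs^\kappa\ell.$$
Since $\langle\psi(0),y(0)\rangle=0$, identity (5) and Gronwall's inequality on $[0,s]$ yield
$$\langle\psi(s),y(s)\rangle\le Cs^\kappa\int_0^s\hat L\,dt.$$
By (c), $\limsup_{s\to0}\langle P(s),y(s)\rangle\le0$.

**The optimal value.** By (a) and (5), $\hat L\ge\frac d{dt}\langle P,y\rangle$ almost everywhere on $(0,1]$. Hence
$$\int_0^1\hat L\,dt\ge\langle P(1),y(1)\rangle. \tag{16}$$
The reversed problem gives a polynomial $P^-$ with $P^-\ge B-F/3$ on $K$ and $\int_1^2\hat L\,dt\ge\langle P^-,y(1)\rangle$. By (b),
$$P(1,\cdot)+P^-\ge V+F/3\quad\text{on }K. \tag{17}$$
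Since $y(1)\in\operatorname{conv}e(K)$, the cost of $y$ is at least $V$. By Lemma 1 and convexity, every curve (6) costs at most $V$. So the value is $V$, and all these curves are optimal.

**The minimizers.** Suppose $y$ is optimal. Then equality holds in (16). By (a), for almost every $t\in(0,1)$, the measure $\mu_t$ is supported on the pairs $(x_i(t),u_i(t))$. Discard repeated arcs and put
$$\psi_i(t,x)=\prod_{j\ne i}\frac{|x-x_j(t)|^2}{|x_i(t)-x_j(t)|^2}. \tag{18}$$
These polynomials have degree at most $d$, and $\psi_i(t,x_j(t))=\delta_{ij}$. Their derivatives along every arc $x_j$ vanish. By (5), the weights $\lambda_i=\langle\psi_i(t),y(t)\rangle$ are constant. Thus $y=\sum\lambda_ie(x_i)$ on $[0,1]$, and the arcs with positive weight lie in $K$.

The same argument applies on $[1,2]$. The two resulting representations of $y(1)$ involve at most $d$ points in total. The images of these points under $e$ are affinely independent, so the representations coincide. By (17), $F$ vanishes at every point of positive weight. The two minimizing arcs meeting at such a point therefore form an optimal trajectory. Hence $y$ has the form (6). ∎

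### E. Proofs of Theorem 3 and Corollary 1

Put $n_\Theta=\dim\Theta$. The perturbed cost is $J_0(x)+\sum c_jJ_j(x)$, where $J_j(x)=\int_0^T\psi_j(t,q(t))\,dt$.

Distinct optimal trajectories for the same $\theta$ are analytic, so their configurations agree at only finitely many times. The measures $dt\otimes\delta_{q(t)}$ are therefore mutually singular. By Weierstrass's theorem, the corresponding sequences $(J_j(x))_{j\ge1}$ are linearly independent.

It thus suffices to show, for each integer $D$, that the following event is null: for some $\theta$, there are $n_\Theta+2$ optimal trajectories $x_i$ whose vectors $\mathbf J(x_i)=(J_1(x_i),\dots,J_D(x_i))$ are linearly independent.

The compactness argument in Lemma 8 is uniform over the compact set of coefficients $c$. Requiring the Gram determinant to be at least $1/j$, for $j=1,2,\dots$, shows that the event is $\sigma$-compact. By Fubini's theorem, we may fix all $c_j$ with $j>D$ and let $c$ range over a box in $\mathbb R^D$.

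The pairs formed by $(\theta,c)$ and the initial costate of an optimal trajectory make up a compact set. Cover it by finitely many closed balls on which the extremal flow is defined and analytic. Then $V$ and the set $Z$ of pairs $(\theta,c)$ realizing the event are defined by first-order formulas in restricted analytic functions. So both are subanalytic.

Fix $\theta$, and split $Z_\theta$ into $C^1$ cells on which $V(\theta,\cdot)$ is $C^1$. At a point $c$ of a cell, every optimal $x_i$ satisfies
$$V(\theta,c')\le V(\theta,c)+\mathbf J(x_i)\cdot(c'-c)\quad\text{for all }c'.$$
Hence all the $\mathbf J(x_i)$ restrict to the same linear form on the tangent space of the cell. Their $n_\Theta+1$ independent differences annihilate that space. Therefore $\dim Z_\theta\le D-n_\Theta-1$ and $\dim Z\le D-1$. The projection of $Z$ to $\mathbb R^D$ is null, which proves Theorem 3. ∎

For Corollary 1, realize $Q$ as a compact analytic submanifold of Euclidean space. Apply Theorem 2 with $r=1$, $b=0$, $g=0$, $T=1$, $K=Q$ and $\Theta=Q\times Q$. Together with Lemma 1, this proves the last assertion of the corollary.

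Analytic metrics are $C^\infty$-dense. Multiply one of them by $1+\sum c_j\phi_j(q)$, where the $\phi_j$ are the monomials and the coefficient bounds are small and decrease fast enough. The energy is again affine in $c$. Distinct minimizing geodesics with the same endpoints have disjoint interiors, so their functionals $\phi\mapsto\int\phi(q)|\dot q|^2dt$ are linearly independent. The preceding argument therefore gives $(A_2)$ almost surely, which proves density. ∎

### F. Proof of Theorem 4

By compactness, it suffices to work near a fixed $\theta_*$. By $(B_3)$, $V$ is continuous on $\Theta$.

**Localization.** Changing the data outside $K$ does not affect the convex problem. Let $K'$ be a compact neighborhood of $K$. Multiply $\vec H$ by a cutoff that equals one on $K'$ and has compact support $K''$. Add to the running cost a smooth nonnegative function that vanishes near $K$ and is very large outside a compact subset of $\operatorname{int}K'$.

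For an initial point $z\in K''$, let $z(t)$ be the resulting trajectory and $J(z)$ its cost. Define the shooting residual
$$\mathcal R(z)=(\mathcal R_0,\mathcal R_1)=\big(x(0)-\bar x_0,\ G(x(1))\big).$$
Speeds are bounded, so we can arrange that every trajectory not contained in $K'$ costs more than $V+1$. The other trajectories are true extremals. Thus $\mathcal R(z)=0$ implies $J(z)\ge V$, with equality exactly at the initial points of optimal lifts.

**An exact penalty.** Let $z_*$ be such an initial point at $\theta_*$. By $(B_2)$, there are polynomial control variations $w_j$ such that adding $\sum a_jw_j$ to the optimal control makes $a\mapsto G(x(1))$ a local diffeomorphism.

Let $\pi$ be an analytic local retraction onto $M$. For $(\theta,z,\xi,\gamma)$ near $(\theta_*,z_*,\bar x_0,0)$, start at $\pi(\xi)$ and use the control $u(t,z(t))+\sum a_jw_j$. Choose $a$ by the implicit function theorem so that $G(x(1))=\gamma$.

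The resulting cost is analytic in all its arguments. It equals $J(z)$ at $(\xi,\gamma)=(\bar x_0,0)+\mathcal R(z)$, and it is at least $V$ at $(\bar x_0,0)$. Integrating its differential along the segment between these points gives an analytic function $\zeta(\theta,z)$ with
$$J+\zeta\cdot\mathcal R\ge V\quad\text{near }(\theta_*,z_*).$$

Do this at each of the finitely many points $z_*$. Cut off $\zeta$ outside small neighborhoods of them, and then replace $\zeta$ by $\zeta+\Lambda\mathcal R$. Put
$$F=J-V+\zeta\cdot\mathcal R,\qquad\zeta=(\zeta_0,\zeta_1).$$
Near the points $z_*$ we have $F\ge\Lambda|\mathcal R|^2$. On the remaining compact part of $K''$, at $\theta_*$, the condition $\mathcal R=0$ forces $J>V$. Hence $F\ge c$ there for large $\Lambda$, and this persists for nearby $\theta$.

So $F\ge0$ vanishes exactly at the initial points of optimal lifts. On a union of small closed balls around the $z_*$, it is an analytic function minus its minimum, and hence is subanalytic. Apply Lemma 6, repeat each point $\beta$ times, pad the list to a fixed length, and transport the points by the flow. We obtain curves $z_i(t)$ with
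$$W(t,z(t))\le CF(z)\qquad(z\in K''),$$
uniformly in $\theta$.

**The certificate.** Define a smooth function $\varphi$ by
$$\varphi(t,z(t))=\int_0^t\ell\,ds+\zeta_0\cdot\mathcal R_0(z)-\frac{1+t}3F(z).$$
It satisfies
$$\ell-(\partial_t+\vec H)\varphi=\frac F3,\qquad\varphi(0,z)=-\frac F3\ \text{ if }\mathcal R_0=0,\qquad\varphi(1,z(1))=V+\frac F3\ \text{ if }\mathcal R_1=0.$$
Its derivatives are bounded on compact sets, uniformly in $\theta$. After extension to a cube, Lemma 7 gives $P$ of uniformly bounded degree such that:

- $\ell-(\partial_t+\vec H)P\ge F/6$ on $K$, with $F$ evaluated at the initial point of the trajectory;
- $P(0,\cdot)\le0$ on $K\cap\{x=\bar x_0\}$;
- $P(1,\cdot)\ge V$ on $K\cap\{G(x)=0\}$.

By (5), every feasible $y$ costs at least $V$. Equality forces $\mu_t$ to be supported on the optimal lifts for almost every $t$. Their number is uniformly bounded, and distinct lifts never meet. After increasing $d_0$, the polynomials (18) show that their weights are constant. Conversely, every constant convex combination of embedded optimal lifts is feasible and costs at most $V$. ∎
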